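\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}

\begin{document}
\title{On the Impossibility of Repair-by-Transfer at Minimum Bandwidth with Fewer than $n-1$ Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exact-repair regenerating code spreads a file over $n$ nodes so that any $k$ nodes determine the file and any $d$ nodes can rebuild any other node. Repair is `by transfer' if the helping nodes only forward bits that they store. Shah proved that for $2\leq k\leq d\leq n-2$, no code at the minimum bandwidth point, linear or not, can carry out all its repairs by transfer. His proof, like a later variant, rests on entropy identities established in earlier work.

We prove the same theorem directly from the definitions, by counting bits. With a suitable choice of helpers, such a code would allow a file of $B$ bits to be recovered from $B-1$ bits. For the same range of $n$, $k$ and $d$, the count also gives an explicit gap in the file size, and it extends the impossibility to helpers that read adaptively.
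\end{abstract}

\section{Introduction}\label{sec:intro}
A file $x\in\{0,1\}^B$ is kept on $n$ storage nodes. Node $i$ holds a string $W_i$ of $\alpha$ bits, which may be any function of $x$.\footnote{Bits may be replaced throughout by symbols from any finite alphabet with at least two letters.} When a node is lost, its content has to be rebuilt from other nodes, called its \emph{helpers}. An exact-repair \emph{regenerating code}~\cite{dimakis,srkr} with parameters $k\leq d\leq n-1$ and $\beta\geq 1$ meets two requirements.
\begin{itemize}
\item \emph{Reconstruction.} The contents of any $k$ nodes determine the file.
\item \emph{Repair.} For every node $i$ and every set $D$ of $d$ other nodes, each helper $j\in D$ sends a message of $\beta$ bits computed from $W_j$, and these $d$ messages determine $W_i$. The rule for computing a message may depend on $i$, $j$ and $D$.
\end{itemize}
The code is at the \emph{minimum bandwidth} (MBR) point if
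\begin{align}
\alpha&=d\beta, \label{eq:alpha}\\
B&=\sum_{t=0}^{k-1}(d-t)\beta=\left(kd-\binom{k}{2}\right)\beta. \label{eq:B}
\end{align}
For given $B$, $k$ and $d$, the value of $\beta$ in~\eqref{eq:B} is the least possible~\cite{dimakis}.

A helper may have to read far more than $\beta$ bits to compute its message. This overhead vanishes under \emph{repair-by-transfer}, where each message consists of the bits of $W_j$ at $\beta$ positions, which may depend on $i$, $j$ and $D$.\footnote{The positions may be taken to be distinct, since a repeated position can be exchanged for an unused one. The receiving node is free to compute; some authors call this notion `help-by-transfer'.} MBR codes with this property exist when $d=n-1$~\cite{rskr,srkr}. Shah~\cite[Theorem~1]{shah} showed that they exist for no smaller $d$, provided that $k\geq2$.

The condition $k\geq 2$ is implicit in~\cite{shah}, being a standing assumption of the paper~\cite{srkr} on which the proof there depends. It cannot be dropped. If $k=1$, then $B=\alpha$, so every node can store the whole file, and the $r$th helper can send its $r$th block of $\beta$ bits.

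This paper gives a short proof of Shah's theorem that covers all $\beta$ and all codes, linear or not, and invokes no earlier result. The idea is to read~\eqref{eq:B} as the cost of a download. If $k$ nodes are rebuilt in turn, each with the earlier ones among its helpers, then exactly $B$ bits are fetched and the file is recovered. No bit can therefore be fetched twice. We choose the helpers so that some bit is.

Section~\ref{sec:literature} compares this argument with earlier ones, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:relax} applies the same count under two weaker sets of requirements, and Section~\ref{sec:conclusions} concludes.

\section{Related Literature}\label{sec:literature}
Shah's proof~\cite{shah} begins by observing that a node which helps in $d+1$ repairs must send some stored bit twice. We take this pigeonhole step from him. He goes on to show that three nodes know this bit, that two of them must reveal it when they repair the third, and that this last repair then fails. These steps use two chains of entropy inequalities and four results from~\cite{srkr} (Properties~1--3 and Lemma~3).

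Krishnan and Kumar~\cite[Theorem~II.2]{kk} prove that no symbol of an MBR code with $k\geq2$ lies on three nodes. Their argument can replace the last two of Shah's steps, but it too is an entropy calculation based on the identities of~\cite{srkr}. Wang and Zhang~\cite[Theorem~2]{wz} rule out repair-by-transfer for linear minimum bandwidth codes with exact cooperative repair of several nodes. They also count the positions at one helper, after determining the intersections of the stored subspaces. In each of these works, the structure of an optimal code is derived first and then contradicted. The proof below needs no such structure.

Rebuilding $k$ nodes in turn is the standard argument for the cut-set bound; see~\cite{dimakis} and~\cite[Theorem~4]{srkr}. Finding slack in that bound through dependence among repair messages is also a familiar method for exact repair~\cite{srkr,ssk,duursma}. Our contribution is a choice of helper sets, left arbitrary in Shah's proof, that puts both copies of the repeated bit inside a single cut-set count.

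Repair-by-transfer at the MBR point does become possible for $d<n-1$ once the requirements are weakened. Shah~\cite[Section~IV]{shah} achieves it for the repair of $d$ designated nodes, and also for one cyclically chosen helper set per node. Gao and Shum~\cite{gs} achieve it when the code selects the helpers and a rebuilt node may differ from the lost one.

\section{Impossibility of Repair-by-Transfer when $d\leq n-2$}\label{sec:main}
We now state and prove Shah's theorem.

\begin{thm}\label{thm:main}
Let $2\leq k\leq d\leq n-2$. No exact-repair regenerating code satisfying~\eqref{eq:alpha} and~\eqref{eq:B} repairs every node by transfer from every set of $d$ other nodes.
\end{thm}
\begin{IEEEproof}
Given such a code, we find a bit that is sent twice, and use it to recover the file from $B-1$ bits.

Place nodes $1,\ldots,d+1$ around a circle, and let $i^+$ be the node after $i$. Node $n$ is not on the circle, since $n\geq d+2$. Give each node $i$ on the circle the $d$ helpers
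\[
D_i=\{1,\ldots,d+1,n\}\setminus\{i,i^+\}.
\]
In these $d+1$ repairs, node $n$ sends $(d+1)\beta$ bits, but it stores only $d\beta$. So it sends the bit at some position to two different nodes $u$ and $v$. The circle has at least three nodes, so $u=v^+$ and $v=u^+$ cannot both hold. Name the two nodes so that $u\neq v^+$. Then $u\in D_v$.

Now learn the contents of $k$ nodes as follows. Once the content of a node is known, its messages can be computed and need not be downloaded.
\begin{enumerate}
\item Rebuild $u$ from $D_u$. This takes $d\beta$ bits.
\item Rebuild $v$ from $D_v$. The message of $u$ can be computed, and one bit of the message of $n$ arrived in the first step. This takes $(d-1)\beta-1$ bits.
\item For $t=2,\ldots,k-1$, rebuild one more node, from $d$ helpers that include the $t$ nodes already rebuilt. This takes $(d-t)\beta$ bits.
\end{enumerate}
None of these choices depends on the file. By~\eqref{eq:B}, we have downloaded $B-1$ bits in all. They determine the contents of $k$ nodes, and hence the file. This is impossible, as there are $2^B$ files.
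\end{IEEEproof}

\section{Converse Results for Two Relaxations}\label{sec:relax}
One might hope to escape Theorem~\ref{thm:main} by moving slightly away from the MBR point, or by letting the positions read depend on the data. The same count answers both questions. In each case we keep the reconstruction and repair requirements of Section~\ref{sec:intro}.

\subsection{A smaller file or larger nodes}
Here we drop~\eqref{eq:alpha} and~\eqref{eq:B}, and count how many bits are sent twice.

\begin{thm}\label{thm:gap}
Let $2\leq k\leq d\leq n-2$ and $\beta\leq\alpha<(d+1)\beta$. An exact-repair regenerating code that performs every repair by transfer has
\[
B\leq\left(kd-\binom{k}{2}\right)\beta-\frac{(d+1)\beta-\alpha}{\binom{d+1}{2}}.
\]
\end{thm}
\begin{IEEEproof}
Let $P_i$ be the set of $\beta$ positions that node $n$ reads when $i$ is rebuilt from $D_i$. Then
\[
\alpha\geq\Bigl|\bigcup_{i=1}^{d+1}P_i\Bigr|\geq(d+1)\beta-\sum_{i<j}|P_i\cap P_j|.
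\]
Hence some pair $u\neq v$ has $|P_u\cap P_v|\geq((d+1)\beta-\alpha)/\binom{d+1}{2}$. Name the pair so that $u\in D_v$, and run the three steps of Section~\ref{sec:main}. The second step now saves $|P_u\cap P_v|$ bits instead of one, and the total download must still be at least $B$.
\end{IEEEproof}

For $\alpha=d\beta$ the loss is at least $\beta/\binom{d+1}{2}$, a fixed fraction of the file size in~\eqref{eq:B}. So these codes cannot approach the MBR point even as $\beta$ grows.

\subsection{Adaptive reads}
Here a helper reads $\beta$ distinct positions one at a time, and sends their values in order. Each position may be any function of $i$, $j$, $D$ and the values that the helper has read so far in this repair.

\begin{thm}\label{thm:adaptive}
Let $2\leq k\leq d\leq n-2$. No exact-repair regenerating code satisfying~\eqref{eq:alpha} and~\eqref{eq:B} performs every repair with such adaptive reads.
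\end{thm}
\begin{IEEEproof}
Suppose there is such a code, and fix one file $x$. As in Section~\ref{sec:main}, there are nodes $u,v$ on the circle with $u\in D_v$, and a position $p$ that node $n$ reads for both of them when the file is $x$. Keep $u$ and $v$ fixed, and run the three steps on an arbitrary file, this time downloading the whole message from $n$ to $v$. The download has $B$ bits and determines the file. So every string of $B$ bits is the download of some file.

Take the download of $x$, and flip the bit that reports position $p$ in the message from $n$ to $v$. The result is the download of some file $x'$. The message from $n$ to $u$ is unchanged, so it comes from the same positions, and position $p$ has the same value under $x'$ as under $x$. The message from $n$ to $v$ is unchanged before the flipped bit, so that bit still comes from position $p$. But it shows the opposite value, a contradiction.
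\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}
For $2\leq k\leq d\leq n-2$, the impossibility of exact repair-by-transfer at the MBR point reduces to two counts. One helper must send some bit twice, while a download of the file has no bit to spare. Arranging the helper sets around a circle links the two counts, and removes the need for entropy identities.

Theorem~\ref{thm:gap} bounds the file size when the read equals the download, and we do not claim that it is tight. It also does not settle the question, raised in~\cite{shah}, of how much must be read when the download is held at its minimum.

\end{document}
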